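# On the Real Structured Controllability and Stabilizability Radii: ∃ℝ-Completeness for Single-Input Networks and Tractable Cases of Feasibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Xia and Zhan proved that it is NP-hard to decide whether an affinely structured perturbation can make a linear system uncontrollable or unstabilizable. Their reduction uses many inputs, large integers, and parameters shared by several entries. We show that for real parameters both problems are complete for the existential theory of the reals (∃ℝ), even for an unweighted digraph of bounded degree with one input node, in which only some self-loop weights are perturbed, independently of each other. On these networks it is ∃ℝ-hard to distinguish a radius at most one from a finite, doubly exponentially large radius.

For complex parameters, we show that feasibility is decidable in polynomial time if the coefficient matrices have rank one, and in randomized polynomial time if the number of inputs is fixed. Comparing the complex radii with a threshold nevertheless remains ∃ℝ-complete on the same networks, for both the maximum norm and the Euclidean norm of the parameters.

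## 1. Introduction

The controllability radius of a linear system

$$\dot x(t)=Ax(t)+Bu(t),\qquad A\in\mathbb R^{n\times n},\ B\in\mathbb R^{n\times m},$$

is the size of the smallest perturbation that destroys controllability. The stabilizability radius is defined in the same way. When the perturbation is real and has a prescribed affine structure, these are the real structured controllability and stabilizability radii (RSCR and RSSZR) [1]. An important special case is a network in which selected weights vary independently [2]. A structured radius can be infinite, and deciding whether it is finite is called the *feasibility* problem.

The main theorem of Zhang, Xia and Zhan [1] shows that feasibility is NP-hard. Their reduction from subset sum has $p$ parameters and $p+1$ inputs, and each parameter enters up to three entries of $A$. It applies equally to real and complex parameters. They also state that the RSCR feasibility problem belongs to NP.

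For general affine structures, a stronger lower bound is implicit in the work of Buss, Frandsen and Shallit [3]. They proved that it is ∃ℝ-complete to decide whether a square matrix of constants and repeated variables can be made singular. Taking that matrix as $B$, with $A=0$, gives ∃ℝ-hardness with $n$ inputs and shared parameters. Neither reduction covers a single input or independent entries.

For independent entries, the classical NP-hardness results on robust nonsingularity and stability [4, 5] rely on interval bounds, which the feasibility problem does not have. Perturbation-tolerant structural controllability [6] concerns generic nominal entries and complex perturbations. The recent hardness results for output feedback [7, 8] concern the existence of a stable member of a family.

This paper makes two contributions.

First, we prove that real feasibility is ∃ℝ-complete under all of the following restrictions at once: there is one fixed input node, $A$ is a sparse $0/1$ matrix, and each parameter enters one diagonal entry (Theorem 1). To our knowledge, even NP-hardness was not known for this class. The reduction also yields a doubly exponential approximation gap. Membership in NP holds in the Turing model if and only if NP = ∃ℝ.

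Second, we show that this hardness is specific to real parameters. Over $\mathbb C$, feasibility becomes tractable if the coefficient matrices have rank one (Theorem 3) or if the number of inputs is fixed (Theorem 4), although the radii remain hard (Theorem 2). The table summarizes the complexity of feasibility.

| Coefficient matrices | Inputs | Real parameters | Complex parameters |
|---|---|---|---|
| rank one | one, or arbitrarily many | ∃ℝ-complete | in P |
| arbitrary | any fixed number | ∃ℝ-complete | in RP |
| arbitrary | arbitrarily many | ∃ℝ-complete (also from [3]) | NP-hard [1] |

Section 2 formulates the problems. Section 3 proves the hardness results, Section 4 gives the algorithms, and Section 5 presents an example. Section 6 concludes.

## 2. Problem formulations

### 2.1. Notations

The imaginary unit is $\mathbf j$, the $k$th coordinate vector is $e_k$, and $M^*$ is the conjugate transpose of $M$. For a polynomial $f$, we write $\bar f$ for the polynomial with conjugated coefficients.

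All input data are rational, and complexity refers to the Turing model. The class ∃ℝ consists of the problems that reduce in polynomial time to real solvability of systems of polynomial equations and inequalities with integer coefficients. It satisfies NP ⊆ ∃ℝ ⊆ PSPACE; see [9]. The class RP is randomized polynomial time with no false positives.

### 2.2. Problem formulations

As in [1], let

$$A(\theta)=A+\sum_{i=1}^p\theta_iA_i,\qquad B(\theta)=B+\sum_{i=1}^p\theta_iB_i. \tag{1}$$

A number $z\in\mathbb C$ is an *uncontrollable mode* at $\theta$ if

$$x^\intercal[A(\theta)-zI,\ B(\theta)]=0\quad\text{for some }x\in\mathbb C^n\setminus\{0\}. \tag{2}$$

By the PBH test, the system is uncontrollable exactly when it has such a mode. It is unstabilizable exactly when it has one with $\operatorname{Re}z\ge0$.

The radii $r_{con}$ and $r_{stz}$ are the minima of $\|\Gamma(\theta)\|$ over the $\theta\in\mathbb R^p$ that make the system uncontrollable and unstabilizable, respectively. They equal $\infty$ if there is no such $\theta$. The complex radii are obtained by allowing $\theta\in\mathbb C^p$.

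Here $\Gamma(\theta)$ arranges the parameters as a full matrix, a diagonal matrix or a vector, which are the three standard forms in [1]. The norm is the $2$-norm or the Frobenius norm. In all these cases

$$\|\theta\|_\infty\le\|\Gamma(\theta)\|\le\|\theta\|_2. \tag{3}$$

**Definition 1.** A *loop network* is a family (1) with the following properties:

- $m=1$, and $B(\theta)=b$ is a fixed coordinate vector;
- $A$ is a $0/1$ matrix with zero diagonal and at most four ones in each row and column;
- $A_i=e_{k_i}e_{k_i}^\intercal$ for distinct nodes $k_1,\dots,k_p$.

## 3. Complexity analysis

**Theorem 1.** *The feasibility problems for the RSCR and the RSSZR are ∃ℝ-complete. They remain so for loop networks with $(A,b)$ controllable.*

We reduce from the following problem, which Abrahamsen, Adamaszek and Miltzow proved ∃ℝ-complete [10, Theorem 7].

**Definition 2 (ETR-INV).** Given equations of the forms $\xi=1$, $\xi+\xi'=\xi''$ and $\xi\xi'=1$, decide whether they have a common solution with all unknowns in $[1/2,2]$.

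The reduction passes through recurrences that use each parameter once.

**Definition 3.** A *read-once recurrence* has the form

$$w_0=1,\qquad w_k=\theta_k\,\lambda_k(w_0,\dots,w_{k-1})+\mu_k(w_0,\dots,w_{k-1})\quad(1\le k\le p),$$

where $\lambda_k,\mu_k$ are linear forms over $\mathbb Q(\mathbf j)$. Its *output* is the polynomial $f(\theta)=w_p$.

We will see that a loop network can test the single equation $f(\theta)=0$. The difficulty is to merge many equations into this one. A sum of squares is unavailable, because $f$ has degree at most one in each parameter.

Instead, we encode the equations as linear conditions on a chain of products, and couple the chain to a reversed copy with fresh parameters. The coupling dissipates energy unless the two copies agree and all the conditions hold. That a lossless mode lies in the kernel of the dissipation is a standard fact; see, for example, [11]. The point of our coupling is that it can still be evaluated by a read-once recurrence.

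For $t\in\mathbb R^{N-1}$, define $x(t)\in\mathbb C^N$ by

$$x_1=1,\qquad x_{k+1}=(t_k+\mathbf j)x_k\quad(1\le k<N). \tag{4}$$

All entries of $x(t)$ are nonzero.

**Lemma 1.** *Let $\Phi$ be a system in unknowns $\xi_0,\dots,\xi_{s-1}$, consisting of rational affine equations and $q-s$ equations $\xi_a\xi_b=\xi_c$. Suppose all its real solutions lie in $[-2,2]^s$. Put $N=4q+1$. One can compute in polynomial time a matrix $L$ over $\mathbb Q(\mathbf j)$ with $N$ columns such that:*

1. *if $t$ is real and $Lx(t)=0$, then $\xi_a=t_{4a+1}$ $(0\le a<s)$ solves $\Phi$, $\|t\|_\infty<25$, and $x_N(t)=25^q$;*
2. *every real solution of $\Phi$ arises in this way.*

**Proof.** Split $t$ into blocks $(t_{4h+1},\dots,t_{4h+4})$, $0\le h<q$. Assign block $a<s$ to the unknown $\xi_a$, and one further block to each product equation. Put

$$\ell_h(x)=25^{-h}x_{4h+2}-\mathbf jx_1 .$$

Let $Lx=0$ consist of the following homogeneous linear equations:

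- $x_{4h+5}=25\,x_{4h+1}$ for every block $h$;
- $\sum_a\gamma_a\ell_a(x)=\gamma x_1$ for every affine equation $\sum_a\gamma_a\xi_a=\gamma$;
- for every equation $\xi_a\xi_b=\xi_c$, with assigned block $h$,

$$\ell_h(x)=\ell_a(x),\qquad 25^{-h}x_{4h+3}=\ell_c(x)-x_1+\mathbf j\big(\ell_a(x)+\ell_b(x)\big).$$

Suppose $Lx(t)=0$ with $t$ real. The first group gives $x_{4h+1}=25^h$, so $\ell_h(x)=t_{4h+1}$. In each block, the four factors $t_k+\mathbf j$ have modulus at least one and product $25$. Hence $|t_k|<25$.

With $\xi_a=t_{4a+1}$, the second group gives the affine equations. The third gives

$$(\xi_a+\mathbf j)(t_{4h+2}+\mathbf j)=\xi_c-1+\mathbf j(\xi_a+\xi_b).$$

The imaginary part says $t_{4h+2}=\xi_b$, and the real part then says $\xi_a\xi_b=\xi_c$. This proves the first assertion.

For the second, we use the identity

$$\{(u+\mathbf j)(v+\mathbf j):u,v\in\mathbb R\}=\{w\in\mathbb C:|w|-\operatorname{Re}w\ge2\}. \tag{5}$$

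Indeed, real $u,v$ with $u+v=\operatorname{Im}w$ and $uv=\operatorname{Re}w+1$ exist exactly when $(\operatorname{Im}w)^2\ge4(\operatorname{Re}w+1)$. This is the inequality $|w|^2\ge(\operatorname{Re}w+2)^2$. Since $\operatorname{Re}w+2>-|w|$ always holds, (5) follows.

Given a solution $\xi$, start the block of $\xi_a$ with $(\xi_a,0)$, and the block of $\xi_a\xi_b=\xi_c$ with $(\xi_a,\xi_b)$. In any block, let $d$ be the product of the first two factors. Then $|d|\le5$, and $|d|-\operatorname{Re}d\ge2$ by (5). Therefore $w=25/d$ satisfies

$$|w|-\operatorname{Re}w=\frac{25\,(|d|-\operatorname{Re}d)}{|d|^2}\ge2 .$$

By (5), the last two entries of the block can be chosen so that its product is $25$. All three groups of equations then hold. □

**Lemma 2.** *Given a matrix $L$ over $\mathbb Q(\mathbf j)$ with $N$ columns, one can construct in polynomial time a read-once recurrence in $2N$ parameters whose output satisfies, for $t,t'\in\mathbb R^N$,*

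$$f(t,t')=0\iff Lx(t_1,\dots,t_{N-1})=0,\quad t_N=0,\quad t'=-t. \tag{6}$$

**Proof.** Let $S$ be the $N\times N$ matrix with ones on the superdiagonal and zeros elsewhere. Put

$$H=\mathbf jI-S,\qquad E=e_Ne_N^\intercal,\qquad P=\frac{H-H^*}{2\mathbf j}.$$

The Hermitian matrix $P$ is positive definite, because

$$x^*Px\ge\sum_{k=1}^N|x_k|^2-\sum_{k<N}|x_k||x_{k+1}|=\frac12\Big(|x_1|^2+|x_N|^2+\sum_{k<N}(|x_k|-|x_{k+1}|)^2\Big).$$

Let the columns of $W$ be a basis of $\ker L$, and set

$$Q=PW(W^*PW)^{-1}W^*P,$$

with $Q=0$ if $\ker L=0$. This matrix is computable over $\mathbb Q(\mathbf j)$ in polynomial time. Since $P^{-1/2}QP^{-1/2}$ is the orthogonal projector onto $P^{1/2}\ker L$, we have

$$0\preceq Q\preceq P,\qquad\ker(P-Q)=\ker L. \tag{7}$$

Define

$$K(t,t')=\begin{bmatrix}H+\operatorname{diag}(t)&-\mathbf jE\\ \mathbf jE-2\mathbf jQ&-H^*+\operatorname{diag}(t')\end{bmatrix}.$$

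For real $t,t'$, direct calculation gives

$$\frac{K-K^*}{2\mathbf j}=\begin{bmatrix}P&-Q\\-Q&P\end{bmatrix}.$$

We claim that $K(t,t')$ is singular exactly when the right side of (6) holds. Let $v=(x,y)\ne0$ be a null vector. Then

$$0=\operatorname{Im}(v^*Kv)=x^*(P-Q)x+y^*(P-Q)y+(x-y)^*Q(x-y).$$

By (7), all three terms vanish, and $x,y\in\ker L$. On $\ker L$ the matrix $Q$ agrees with $P\succ0$, so $x=y$.

For any $x=y\in\ker L$ we have $2\mathbf jQx=(H-H^*)x$. Thus $Kv=0$ is equivalent to

$$(H-\mathbf jE+\operatorname{diag}(t))x=0,\qquad(-H+\mathbf jE+\operatorname{diag}(t'))x=0. \tag{8}$$

The first equation says that $x_{k+1}=(t_k+\mathbf j)x_k$ for $k<N$, and that $t_Nx_N=0$. So $x$ is a nonzero multiple of the vector (4), has no zero entry, and forces $t_N=0$. Adding the two equations gives $t'=-t$. Conversely, if the right side of (6) holds, the vector (4) lies in $\ker L$ and satisfies (8). This proves the claim.

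It remains to test singularity by a read-once recurrence. Compute, in this order,

$$\begin{aligned}
x_1&=1,\\
x_{k+1}&=(t_k+\mathbf j)x_k&&(k=1,\dots,N-1),\\
y_N&=(1-\mathbf jt_N)x_N,\\
y_{k-1}&=-(t'_k+\mathbf j)y_k-[(\mathbf jE-2\mathbf jQ)x]_k&&(k=N,\dots,1),
\end{aligned}$$

and output $f=y_0$. Each step uses one new parameter.

Apart from the normalization $x_1=1$, these equations together with $y_0=0$ are exactly the rows of $Kv=0$. They show that a null vector with $x_1=0$ is zero. Hence $K$ is singular if and only if $f=0$. □

The next lemma turns a recurrence into a network. Encoding arithmetic in a digraph goes back to Valiant [12] and is also used in [1]. Here we must additionally keep all edge weights equal to one and exclude every real uncontrollable mode.

**Lemma 3.** *From a read-once recurrence with output $f$, one can construct in polynomial time a loop network with the same parameters such that, for every $\theta\in\mathbb C^p$, a number $z$ is an uncontrollable mode if and only if*

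$$z=\mathbf j\ \text{ and }\ f(\theta)=0,\qquad\text{or}\qquad z=-\mathbf j\ \text{ and }\ \bar f(\theta)=0 .$$

**Proof.** *Step 1: a program with three kinds of gates.* Let $D$ be a positive integer clearing the denominators of all coefficients. Replacing $w_k$ by $D^kw_k$ gives Gaussian integer coefficients of polynomial bit length and multiplies $f$ by $D^p$. So we may assume that the coefficients are Gaussian integers.

Consider straight-line programs that start with a register containing $1$ and create new registers by the following gates:

- (a) $-(r+r')$, for two distinct earlier registers $r,r'$;
- (b) $-r$ or $-zr$, for an earlier register $r$;
- (c) $(\theta_i-z)r$, for an earlier register $r$.

Gates (a) and (b) provide negation, copying, addition and multiplication by $z$. By repeated doubling, they provide multiplication by $a+a'z$ for integers $a,a'$, with a number of gates linear in the bit length. One gate (c) then gives $\theta_ir=(\theta_i-z)r+zr$.

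Use these gates to run the recurrence, with each coefficient $a+a'\mathbf j$ replaced by $a+a'z$, and with initial value $w_0=1-z^2$. Finally add $1+z^2$ to the output. The recurrence is linear in $w_0$, so the last register $g$ satisfies

$$g(\pm1,\theta)=2,\qquad g(\mathbf j,\theta)=2f(\theta),\qquad g(-\mathbf j,\theta)=2\bar f(\theta). \tag{9}$$

The program has polynomial length, and each $\theta_i$ occurs in exactly one gate. By inserting chains of copies, we may assume that each register is an operand at most twice.

*Step 2: the form of the network.* We specify $M=A^\intercal$ and take $b=e_5$. The ones of $M$ are:

- $M_{12},M_{23},M_{34},M_{41}$;
- $M_{k,k+1}$ for $5\le k<n$;
- $M_{ki}$ for $5\le k\le n$ and $i\in\mathcal R_k$, where $\mathcal R_k\subseteq\{1,\dots,k-1\}$ is chosen below.

Let $d_k$ be the parameter placed at node $k\ge5$, or $0$ if there is none. Then (2) reads

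$$x_2=zx_1,\quad x_3=zx_2,\quad x_4=zx_3,\quad x_1=zx_4,\quad x_5=0,$$

$$x_{k+1}=(z-d_k)x_k-\sum_{i\in\mathcal R_k}x_i\quad(5\le k\le n), \tag{10}$$

together with the requirement that the auxiliary value $x_{n+1}$ be zero.

If $x_1=0$, then $x=0$. We may therefore take $x_1=1$, which forces $z^4=1$. So $z$ is an uncontrollable mode exactly when $z^4=1$ and (10), started from $(1,z,z^2,z^3,0)$, produces $x_{n+1}=0$.

*Step 3: placing the gates.* Assume $z^4=1$. Each register $r$ will be stored in four consecutive nodes, with values $r,zr,z^2r,z^3r$. Nodes $1,\dots,4$ store the initial register. Before each gate, the last node $k$ created so far has value zero, and $\mathcal R_k$ is still unassigned. Initially $k=5$.

For a gate (a) or (b), let $\mathcal R_k$ consist of the nodes holding the one or two values to be negated. The new register then appears at node $l=k+1$.

For a gate (c), let $\mathcal R_k$ consist of the node holding $r$, so that $x_{k+1}=-r$. Put $d_{k+1}=\theta_i$ and $\mathcal R_{k+1}=\emptyset$. The new register $(\theta_i-z)r$ then appears at node $l=k+2$.

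In all cases, continue with $\mathcal R_l=\mathcal R_{l+1}=\mathcal R_{l+2}=\emptyset$ and $\mathcal R_{l+3}=\{l\}$. Nodes $l,\dots,l+3$ store the new register, and $x_{l+4}=(z^4-1)x_l=0$, as required for the next gate.

After the last gate, let $n$ be the current node of value zero, and let $\mathcal R_n$ consist of the node holding $g$. Then $x_{n+1}=-g(z,\theta)$, and (9) gives the stated modes.

The diagonal of $M$ is zero, and each row has at most three ones. Each column has at most four: one from the preceding node, one from a set $\mathcal R_{l+3}$, and two from uses as an operand. □

**Proof of Theorem 1.** Write (2) and $x^*x=1$ in real and imaginary parts, adding $\operatorname{Re}z\ge0$ for the RSSZR. This is a real polynomial system of polynomial size, so both problems belong to ∃ℝ.

Take an instance of ETR-INV. Introduce an unknown constrained to equal $1$, and use it as the right side of the product equations. For each original unknown $\xi$, add four unknowns and the equations

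$$\alpha\cdot\alpha=\alpha',\qquad\alpha'=\xi-\tfrac12,\qquad\beta\cdot\beta=\beta',\qquad\beta'=2-\xi .$$

The resulting system $\Phi$ has a real solution exactly when the instance is solvable. All coordinates of its real solutions lie in $[-2,2]$.

Lemmas 1 and 2 give a read-once recurrence whose output has a real zero exactly when $\Phi$ is solvable. All its real zeros lie in $(-25,25)^p$. Substitute $25(2^{p+1}\theta_i-1)$ for its $i$th parameter. This preserves the form of Definition 3. The new output $f$ has a real zero exactly when the instance is solvable, and

$$\{\theta\in\mathbb R^p:f(\theta)=0\}\subseteq(0,2^{-p})^p. \tag{11}$$

Apply Lemma 3. For real $\theta$, the conditions $f(\theta)=0$ and $\bar f(\theta)=0$ coincide, and the only possible uncontrollable modes are $\pm\mathbf j$. Hence uncontrollability, unstabilizability and $f(\theta)=0$ are equivalent. By (11), $f(0)\ne0$, so $(A,b)$ is controllable. □

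By (11), hardness persists if the self-loop weights are required to be small and nonnegative. It also persists when the radius is promised to be finite.

**Corollary 1.** *Let $r$ be $r_{con}$ or $r_{stz}$, with any of the norms in Section 2.2. For loop networks with $(A,b)$ controllable, deciding whether $r\le1$ is ∃ℝ-complete. Moreover, there is a constant $\delta>0$ for which it is ∃ℝ-hard to distinguish*

$$r\le1\qquad\text{from}\qquad 2^{2^{n^\delta}}\le r<\infty .$$

**Proof.** For membership, add the norm bound to the polynomial system above. A bound $\|\Gamma\|_2\le1$ is expressed by $I-\Gamma^\intercal\Gamma=Y^\intercal Y$ with an unknown square matrix $Y$.

For hardness, let $R\ge2$ be the length of an ETR-INV instance, and let $f$ be as in (11). Apply Lemma 1 to the auxiliary system $\xi_0=1/2$, $\xi_i\xi_i=\xi_{i+1}$ $(0\le i<R)$, whose solution has $\xi_R=2^{-2^R}$. Extend its chain (4) by two steps. Define $\ell_q$ by the same formula as the other $\ell_h$, and append the linear equation

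$$25^{-q}x_{4q+3}=\mathbf j\big(\ell_q(x)+\ell_R(x)\big).$$

Given the other equations, this says $(t_{4q+1}+\mathbf j)(t_{4q+2}+\mathbf j)=\mathbf j(t_{4q+1}+\xi_R)$. Equivalently, $t_{4q+2}=\xi_R$ and $t_{4q+1}=2^{2^R}$. Lemma 2 therefore gives an output $f_1(\theta')$ that has real zeros, all of them with $\|\theta'\|_\infty\ge2^{2^R}$.

Starting the recurrence for $f_1$ from the output of the recurrence for $f$ computes $f(\theta)f_1(\theta')$. Apply Lemma 3 to this product, which is nonzero at the origin.

If the instance is solvable, there is a real zero $(\theta,0)$ with $\|\theta\|_2\le\sqrt p\,2^{-p}\le1$. Otherwise, the real zeros are exactly the points with $f_1(\theta')=0$, and (3) gives $2^{2^R}\le r<\infty$. Since $n\le R^c$ for an absolute constant $c$, we may take $\delta=1/c$. □

**Corollary 2.** *For each $R\ge1$ there is a loop network of size polynomial in $R$ whose RSCR problem is feasible, and for which every real $\theta$ causing uncontrollability has a coordinate of degree $2^R$ over $\mathbb Q$.*

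**Proof.** Use the construction of Theorem 1 with $\Phi$ given by $\xi_0=2$ and $\xi_{i+1}\xi_{i+1}=\xi_i$ $(0\le i<R)$. One coordinate of $\theta$ is a nonconstant rational affine function of $\xi_R$. The number $\xi_R$ is a root of $X^{2^R}-2$, which is irreducible by Eisenstein's criterion. □

**Remark 1.** The argument for NP membership in [1] uses $\theta$ as a certificate. This is valid for machines with exact real arithmetic. In the Turing model, Corollary 2 shows that a rational certificate $\theta$ need not exist, and by Theorem 1 membership is equivalent to NP = ∃ℝ.

Lemma 3 also applies to complex parameters. Section 4 shows that complex feasibility is easy for loop networks, but the radii themselves are hard.

**Theorem 2.** *For loop networks with $(A,b)$ controllable, deciding whether the complex controllability radius is at most a given rational number is ∃ℝ-complete, for each of the norms $\|\theta\|_\infty$ and $\|\theta\|_2$. The same holds for the complex stabilizability radius.*

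We use Schaefer's theorem on unit linkages [13]: it is ∃ℝ-complete to decide whether the vertices of a graph can be mapped to the plane, not necessarily injectively, so that every edge has length one. The proof also borrows two familiar devices, bilinear optimization over a polydisc [14] and the expression of a $2\to4$ norm by a trilinear form [15].

**Proof.** Membership follows as before. Orient the $d\ge1$ edges of a given graph. Let $U\subseteq\mathbb C^d$ be the space of edge-difference vectors of maps from the vertices to $\mathbb C$. The orthogonal projector $\Pi$ onto $U$ is rational and computable in polynomial time. The graph is realizable exactly when $U$ contains a nonzero vector whose entries all have the same modulus. Call such a vector *flat*.

The zeros of $\bar f$ are the conjugates of those of $f$. So, by Lemma 3, it suffices to construct read-once outputs with $f(0)\neq0$ whose smallest complex zero detects a flat vector in $U$.

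*The maximum norm.* For $\alpha,\beta\in\mathbb C^d$, let

$$f(\alpha,\beta)=d-\beta^\intercal\Pi\alpha .$$

A read-once recurrence first stores the $\alpha_e$ and then accumulates the terms $\beta_e(\Pi\alpha)_e$. If $\|(\alpha,\beta)\|_\infty\le1$, then

$$|\beta^\intercal\Pi\alpha|\le\|\beta\|_2\|\Pi\alpha\|_2\le\sqrt d\,\|\alpha\|_2\le d .$$

At a zero of $f$, equality holds throughout, so $\alpha\in U$ and $\alpha$ is flat. Conversely, a vector $\alpha\in U$ with unimodular entries gives the zero $(\alpha,\bar\alpha)$. Thus the radius is at most $1$ exactly when the graph is realizable.

*The Euclidean norm.* We use the standard construction of a four-wise independent sample space. Let $k$ be minimal with $2^k\ge\max\{d,4\}$. Evaluate each polynomial of degree at most three over $\mathbb F_{2^k}$ at $d$ fixed distinct points. Apply to the values a fixed map onto $\{\pm1,\pm\mathbf j\}$ with fibers of equal size. In the resulting list of $2^{4k}$ vectors, any set of at most four coordinates is uniformly distributed.

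Repeat the list $d(2d-1)$ times to obtain $\zeta_1,\dots,\zeta_T$. Put $\sigma=4^k(2d-1)$, so that $\sigma^2=T(2-1/d)$. Expanding fourth powers gives, for $x\in\mathbb C^d$,

$$\sum_{i=1}^T|\zeta_i^\intercal x|^4=T\big(2\|x\|_2^4-\|x\|_4^4\big)\le\sigma^2\|x\|_2^4. \tag{12}$$

For $x\ne0$, equality holds exactly when $x$ is flat. For $\gamma\in\mathbb C^T$ and $\tau\in\mathbb C$, let

$$f(\alpha,\gamma,\beta,\tau)=\sigma-\tau\sum_{i=1}^T\gamma_i(\zeta_i^\intercal\Pi\alpha)(\zeta_i^\intercal\Pi\beta).$$

This is a read-once output. First store $\alpha$ and the products $\gamma_i\zeta_i^\intercal\Pi\alpha$. Then accumulate the sum according to the coordinates of $\beta$, and use $\tau$ last.

By Hölder's inequality and (12), the sum has modulus at most $\sigma\|\gamma\|_2\|\Pi\alpha\|_2\|\Pi\beta\|_2$. At a zero of Euclidean norm at most $2$, the arithmetic–geometric mean inequality therefore gives

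$$1\le|\tau|\,\|\gamma\|_2\|\Pi\alpha\|_2\|\Pi\beta\|_2\le|\tau|\,\|\gamma\|_2\|\alpha\|_2\|\beta\|_2\le1 .$$

So $\alpha\in U\setminus\{0\}$ and (12) is tight at $\alpha$, which means that $\alpha$ is flat.

Conversely, for a flat unit vector $\alpha\in U$, take $\beta=\alpha$, $\tau=1$ and $\gamma_i=\overline{(\zeta_i^\intercal\alpha)^2}/\sigma$. This is a zero of norm $2$. Thus the radius is at most $2$ exactly when the graph is realizable. □

## 4. Polynomial-time methods for feasibility

Let $\Omega$ be the set of numbers $z$ that are uncontrollable modes for some $\theta\in\mathbb C^p$.

### 4.1. Method for rank-one structures

Suppose that $[A_i,B_i]=u_iv_i^\intercal$ with rational vectors $u_i,v_i$. This covers every sparsity pattern with independent entries, as well as edge perturbations of a Laplacian. For $J\subseteq\{1,\dots,p\}$, define

$$X_J(z)=\big\{x\in\mathbb C^n:\ x^\intercal[A-zI,B]\in\operatorname{span}\{v_i^\intercal:i\in J\}\big\}.$$

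The following test discards parameters that cannot act on any remaining candidate for $x$. Related elimination ideas appear in zero forcing [16] and in the study of partial matrices of constant rank [17].

**Algorithm 1 (test of a given $z$).**

1. Set $J=\{1,\dots,p\}$.
2. While there is an $i\in J$ such that $u_i^\intercal x=0$ for all $x\in X_J(z)$, delete the smallest such $i$.
3. Accept if $X_J(z)\ne\{0\}$.

**Theorem 3.** *Suppose every $[A_i,B_i]$ has rank at most one. The number of inputs is arbitrary.*

1. *Algorithm 1 accepts exactly the elements of $\Omega$. Every real $z\in\Omega$ is an uncontrollable mode for some real $\theta$.*
2. *The set $\Omega$ is either the root set of a nonzero rational polynomial or the complement of such a set. This description can be computed in polynomial time.*

*Consequently, both complex feasibility problems are in P.*

**Proof.** Suppose (2) holds for $x$ and $\theta$, and let $J_x=\{i:u_i^\intercal x\ne0\}$. Then

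$$x^\intercal[A-zI,B]=-\sum_{i\in J_x}\theta_i(u_i^\intercal x)v_i^\intercal .$$

As long as $J_x\subseteq J$, we have $x\in X_J(z)$, so no element of $J_x$ is deleted. The algorithm therefore accepts.

Conversely, suppose it accepts with final set $J$. A vector space over an infinite field is not a finite union of proper subspaces. Hence there is a nonzero $x\in X_J(z)$ with $u_i^\intercal x\ne0$ for all $i\in J$. Write $x^\intercal[A-zI,B]=\sum_{i\in J}c_iv_i^\intercal$. Then (2) holds with $\theta_i=-c_i/(u_i^\intercal x)$ for $i\in J$ and $\theta_i=0$ otherwise. If $z$ is real, all these subspaces are defined over $\mathbb R$, so $x$, the $c_i$ and $\theta$ can be chosen real. This proves the first assertion.

Let the columns of $V_J$ be a rational basis of $\{y:v_i^\intercal y=0\text{ for }i\in J\}$, and put $G_J(z)=[A-zI,B]V_J$. Then $X_J(z)$ is the left kernel of $G_J(z)$. The test in step 2 is

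$$\operatorname{rank}[G_J(z),u_i]=\operatorname{rank}G_J(z),$$

and the test in step 3 is $\operatorname{rank}G_J(z)<n$. A run thus consists of $O(p^2)$ rank computations on rational pencils of polynomial size.

Run the algorithm over $\mathbb Q(z)$. For each pencil encountered, record a nonzero minor of maximal order, taking $1$ if the rank is zero. Such a minor can be found by evaluation at $n+1$ points and interpolation. Let $h$ be the product of these minors. At every $z_0$ with $h(z_0)\ne0$, the run and its answer are the same as over $\mathbb Q(z)$.

Factor $h$ over $\mathbb Q$, which takes polynomial time [18]. Let $\varphi$ be a monic irreducible factor with companion matrix $C_\varphi$. A rational pencil $G_0+zG_1$ has the same rank at all roots of $\varphi$. Diagonalizing $C_\varphi$ shows that this rank is

$$\frac{\operatorname{rank}(G_0\otimes I+G_1\otimes C_\varphi)}{\deg\varphi}.$$

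So one further polynomial-time run decides all roots of $\varphi$. This proves the second assertion.

If $\Omega$ is cofinite, both complex problems are feasible. Otherwise, it remains to test whether a rational polynomial has a root, or a root in the closed right half-plane. The latter is decided by the Hurwitz criterion. □

**Corollary 3.** *For rank-one structures, the real feasibility problems are decidable in polynomial time under either of the following assumptions:*

1. *$A(\theta)$ has only real eigenvalues for every real $\theta$;*
2. *$[I,0]$ is a linear combination of the $[A_i,B_i]$.*

**Proof.** In the first case, Theorem 3 shows that the modes attainable with real $\theta$ are exactly the elements of $\Omega\cap\mathbb R$. Sturm's theorem decides whether this set is nonempty and whether it meets $[0,\infty)$.

In the second case, a change of $\theta\in\mathbb C^p$ can shift all modes by any complex number. Hence $\Omega$ is $\emptyset$ or $\mathbb C$. If it is $\mathbb C$, the mode $0$ is attained by a real $\theta$. □

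In particular, real feasibility for loop networks is easy if the graph is undirected or if every node carries a parameter. Unless P = ∃ℝ, Theorem 1 cannot be extended to either class.

### 4.2. Method for a fixed number of inputs

For arbitrary coefficient matrices, we reduce the number of parameters by the standard technique of a random linear section. We use four classical facts.

- **(F1)** Every irreducible component of the locus where an $n\times(n+m)$ polynomial matrix has rank less than $n$ has codimension at most $m+1$ [19].
- **(F2)** Every irreducible component of a subset of $\mathbb C^p$ defined by polynomials of degree at most $n$ has degree at most $n^p$ [20].
- **(F3)** Let $Z\subset\mathbb P^{p-1}$ be a variety of pure dimension $p-e-1$ and degree $D$. The $(e-1)$-planes meeting $Z$ form a hypersurface in the Grassmannian, defined by a form of degree $D$ in the Plücker coordinates [21, Chapter 3].
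- **(F4)** Existential sentences over $\mathbb R$ in a fixed number of variables are decidable in time polynomial in the number, degrees and coefficient lengths of their polynomials [22].

**Theorem 4.** *For every fixed $m$, both complex feasibility problems for (1) are in RP.*

**Proof.** Put $c=m+1$. If $p\le c$, compute the $\binom{n+m}{m}$ maximal minors of $[A(\theta)-zI,B(\theta)]$ by interpolation. Split them into real and imaginary parts, add $\operatorname{Re}z\ge0$ for stabilizability, and apply (F4).

If $p>c$, choose a $p\times c$ matrix $W$ with independent entries uniform in $\{1,\dots,2^k\}$, where $k=\lceil\log_2(2cn^p)\rceil$. Apply the preceding procedure to the family $\theta=W\tau$, $\tau\in\mathbb C^c$. This takes polynomial time, and a positive answer is always correct.

Suppose the original problem is feasible with mode $z_0$. Let $Y$ be an irreducible component of

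$$\{\theta\in\mathbb C^p:\operatorname{rank}[A(\theta)-z_0I,B(\theta)]<n\}.$$

By (F1) and (F2), it has codimension $e\le c$ and degree at most $n^p$. If $e=0$, every $W$ succeeds. Otherwise, the projective closure of $Y$ meets the hyperplane at infinity in a variety $Z$ of pure dimension $p-e-1$ and degree at most $n^p$.

Let $W'$ consist of the first $e$ columns of $W$. By (F3), there is a nonzero polynomial of degree at most $en^p$ in the entries of $W'$ with the following property: wherever it does not vanish, $W'$ has rank $e$ and $\mathbb P(\operatorname{im}W')$ misses $Z$. By the Schwartz–Zippel lemma, this happens with probability at least $1-en^p/2^k\ge1/2$.

In that event, the closures of $Y$ and $\operatorname{im}W'$ in $\mathbb P^p$ have complementary dimensions, so they intersect. They do not intersect at infinity. Hence some $W\tau$ lies in $Y$, and the algorithm accepts. □

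## 5. Example

The following family shows why $\Omega$ does not determine real feasibility when it consists of nonreal points. For $a\in\{0,1\}$, let

$$A(\theta)=\begin{bmatrix}0&-1&-1&0\\1&0&0&a\\0&0&0&0\\0&0&1&\theta-1\end{bmatrix},\qquad b=e_3 .$$

The space $X_{\{1\}}(z)$ is defined by $x_2=zx_1$, $-x_1=zx_2$, $x_3=0$ and $x_4=x_1$. It is zero unless $z=\pm\mathbf j$, in which case it is spanned by $(1,z,0,1)^\intercal$. Algorithm 1 therefore gives $\Omega=\{\mathbf j,-\mathbf j\}$ for both values of $a$.

The remaining equation in (2) is $\theta=1+(1-a)z$. For $a=1$, the real and complex radii all equal $1$. For $a=0$, the complex radii equal $\sqrt2$, whereas no real perturbation destroys controllability. The networks of Theorem 1 likewise have $\Omega\subseteq\{\pm\mathbf j\}$. Their difficulty lies entirely in deciding whether these known modes can be reached with real parameters.

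## 6. Conclusions

Feasibility of the RSCR and the RSSZR is ∃ℝ-complete already for sparse unweighted single-input digraphs with independent perturbations of some self-loops. On these networks, the real radii are hard to estimate even across a doubly exponential gap.

With complex parameters, feasibility is in P for rank-one structures and in RP for a fixed number of inputs, while the threshold problem for the radii stays ∃ℝ-complete on loop networks. We have not determined how well the complex radii of loop networks can be approximated, or whether Theorem 4 can be derandomized.

## References

[1] Y. Zhang, Y. Xia, Y. Zhan. On real structured controllability/stabilizability/stability radius: Complexity and unified rank-relaxation based methods. arXiv:2201.01112.

[2] G. Bianchin, P. Frasca, A. Gasparri, F. Pasqualetti. The observability radius of networks. arXiv:1612.06120.

[3] J. F. Buss, G. S. Frandsen, J. O. Shallit. The computational complexity of some problems of linear algebra. *J. Comput. System Sci.* 58, 1999.

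[4] S. Poljak, J. Rohn. Checking robust nonsingularity is NP-hard. *Math. Control Signals Systems* 6, 1993.

[5] A. Nemirovskii. Several NP-hard problems arising in robust stability analysis. *Math. Control Signals Systems* 6, 1993.

[6] Y. Zhang, Y. Xia. PTSC: A new definition for structural controllability under numerical perturbations. arXiv:2103.11908.

[7] J. Löfberg. Static output-feedback stabilization is NP-hard. arXiv:2609.16886.

[8] A. A. Ahmadi, A. Chaudhry, I. Narang, Y. Tang. Complexity of output feedback stabilization. arXiv:2609.20636.

[9] M. Schaefer, J. Cardinal, T. Miltzow. The existential theory of the reals as a complexity class: A compendium. arXiv:2407.18006.

[10] M. Abrahamsen, A. Adamaszek, T. Miltzow. The art gallery problem is ∃ℝ-complete. STOC 2018; arXiv:1704.06969.

[11] C. Mehl, V. Mehrmann, P. Sharma. Stability radii for linear Hamiltonian systems with dissipation under structure-preserving perturbations. *SIAM J. Matrix Anal. Appl.* 37, 2016.

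[12] L. G. Valiant. Completeness classes in algebra. STOC 1979.

[13] M. Schaefer. Realizability of graphs and linkages. In *Thirty Essays on Geometric Graph Theory*, Springer, 2013.

[14] O. Toker, H. Özbay. On the complexity of purely complex μ computation and related problems in multidimensional systems. *IEEE Trans. Automat. Control* 43, 1998.

[15] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. STOC 2012.

[16] N. Monshizadeh, S. Zhang, M. K. Camlibel. Zero forcing sets and controllability of dynamical systems defined on graphs. *IEEE Trans. Automat. Control* 59, 2014.

[17] A. Borobia, R. Canogar. ACI-matrices of constant rank over arbitrary fields. arXiv:1604.03447.

[18] A. K. Lenstra, H. W. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.* 261, 1982.

[19] J. A. Eagon, D. G. Northcott. Ideals defined by matrices and a certain complex associated with them. *Proc. Roy. Soc. London A* 269, 1962.

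[20] J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.* 24, 1983.

[21] I. M. Gelfand, M. M. Kapranov, A. V. Zelevinsky. *Discriminants, Resultants, and Multidimensional Determinants*. Birkhäuser, 1994.

[22] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.* 13, 1992.
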